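\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\rU}{\mathrm{U}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\ketbra}[2]{| #1 \rangle \langle #2 |}

\title{A Short Proof of the Sparsification of the Uniform POVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aubrun and Lancien proved that a random POVM (Positive Operator-Valued Measure) on $\C^d$ with $O(\e^{-2}|\log\e|\,d^2)$ outcomes reproduces the distinguishability norm of the uniform POVM up to a factor $1\pm\e$, except with probability exponentially small in $d$. We give a short, elementary and self-contained proof of this theorem, for the same random POVM and without the factor $|\log \e|$.

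The idea is to measure all errors against the Hilbert--Schmidt norm. With this additive notion of error, sampling works for every POVM, and one estimate controls both the sample and its normalization. No net, computation of higher moments or random matrix theorem is needed.
\end{abstract}

\maketitle

\section*{Introduction}

A theorem of Figiel, Lindenstrauss and Milman \cite{FLM} says that the Euclidean ball of $\R^m$ is within a factor $1\pm\e$ of a sum of $O(\e^{-2}|\log\e|\,m)$ segments. Gordon \cite{Gordon} later showed that the logarithm is unnecessary.

Aubrun and Lancien \cite{AL} found a quantum counterpart of the first result. The ball is replaced by the uniform POVM on $\C^d$, segments by outcomes, and closeness refers to the distinguishability norms of Matthews, Wehner and Winter \cite{MWW}. Their main theorem (\cite{AL}, Theorem 4.3) states that $O(\e^{-2}|\log\e|\,d^2)$ random outcomes suffice, and they expected that the logarithm could be dropped. The quantum problem has an extra difficulty: the sampled operators must be corrected so that they add up to the identity, and the correction must not spoil the approximation.

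The only proof that we know of is the original one, which also appears in \cite{Lancien}. It treats the sample and the correction by two separate probabilistic arguments. We show that one is enough, provided that the error on an operator $\Delta$ is compared with its Hilbert--Schmidt norm. The sampling error is then dominated by the length of a random walk with steps of length at most $1$. The bound on the correction follows deterministically, by testing the sampling estimate on two positive operators. This proves the theorem without the logarithm (Theorem \ref{theorem:uniform}). Every step is proved below, from nothing deeper than the inequalities of Jensen, Markov and Cauchy--Schwarz.

Section \ref{section:POVM} recalls the definitions. Section \ref{section:sparsification} states the results and relates them to earlier work, and Section \ref{section:local} records the consequence for multipartite systems. The main argument occupies Sections \ref{section:proof} and \ref{section:sampling}. Table \ref{table:comparison} sets the two proofs side by side.

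\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{|p{3.2cm}|p{5.8cm}|p{5.2cm}|}
\hline
Step & Proof in \cite{AL} & Present proof \\
\hline
Lower bound for the uniform POVM & Fourth moment method (quoted) & One value of a characteristic function \\
\hline
Sampling error & All even moments via the symmetric subspace, Bernstein's inequality (quoted), volumetric bound (quoted), net argument & Comparison with a random walk, which is estimated using only $\E\rho=\Id/d$ \\
\hline
Size of the correction & Operator norm concentration for a sum of random projectors (quoted) & A consequence of the sampling estimate \\
\hline
Number of outcomes & $O(\e^{-2}|\log\e|\,d^2)$ & $O(\e^{-2}d^2)$ \\
\hline
\end{tabular}
\medskip
\caption{The ingredients of the two proofs}
\label{table:comparison}
\end{table}

\subsection*{Notation}

We write $\cH(\C^d)$ for the real space of Hermitian operators on $\C^d$. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The Cauchy--Schwarz inequality will be used in the forms $\|XY\|_1\leq\|X\|_2\|Y\|_2$ and $(\tr (W\rho))^2\leq\tr(W^2\rho)$, where $W$ is Hermitian and $\rho$ is a state, that is, a positive operator of trace $1$. A random sign is a random variable uniformly distributed on $\{-1,1\}$.

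\section{POVMs and their norms} \label{section:POVM}

A POVM on $\C^d$ with $n$ outcomes is a family $\rM=(M_i)_{1\leq i\leq n}$ of positive operators with sum $\Id$. Its distinguishability norm \cite{MWW} is the semi-norm on $\cH(\C^d)$ given by
\[ \|\Delta\|_{\rM}=\sum_{i=1}^n|\tr(\Delta M_i)|. \]
When $\Delta$ is a difference of two states, this is the $\ell_1$ distance between the two distributions of outcomes. Summing the inequalities $|\tr(\Delta M_i)|\leq\tr(|\Delta|M_i)$ gives
\begin{equation} \label{eq:trace-norm}
\|\Delta\|_{\rM}\leq\|\Delta\|_1 .
\end{equation}

More generally, a random state $\rho$ with $\E\rho=\Id/d$ defines a POVM $\rM$, possibly continuous, which assigns the operator $d\E(\rho\mathbf{1}_{\rho\in F})$ to a Borel set $F$ of states. Its distinguishability norm is
\begin{equation} \label{eq:norm}
\|\Delta\|_{\rM}=d\E|\tr(\Delta\rho)| .
\end{equation}
The discrete case is recovered by taking $\rho=M_i/\tr M_i$ with probability $\tr M_i/d$. The norm of every POVM has the form \eqref{eq:norm} (\cite{AL}, Proposition 2.1), so we simply take this description as our definition.

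\section{Sparsifying POVMs by sampling} \label{section:sparsification}

\subsection{The uniform POVM}

The uniform POVM $\rU_d$ corresponds to $\rho=\ketbra{\psi}{\psi}$, where $\psi$ is uniformly distributed on the unit sphere of $\C^d$. We need only one fact about it.

\begin{proposition} \label{proposition:lower}
For every $\Delta\in\cH(\C^d)$, we have $\|\Delta\|_2\leq4\|\Delta\|_{\rU_d}$.
\end{proposition}

Up to the value of the constant, this is known from the fourth moment method: see \cite{AE} for traceless $\Delta$ and \cite{LW} in general. We use instead the Gaussian form of the norm, noted in \cite{AL}, and a characteristic function. The latter is a classical way to bound a first moment from below (see e.g.\ \cite{Haagerup}).

\begin{proof}
Assume that $\|\Delta\|_2=1$. Let $g$ be a standard Gaussian vector in $\C^d$, and set $X=\langle g|\Delta|g\rangle$. The direction of $g$ is uniform and independent of its length, and $\E|g|^2=d$, so $\|\Delta\|_{\rU_d}=\E|X|$. In an eigenbasis of $\Delta$ we have $X=\sum_j\alpha_j|g_j|^2$, where $\sum_j\alpha_j^2=1$ and the $|g_j|^2$ are independent exponential variables of mean $1$. Hence
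\[ |\E e^{\mathrm{i}X}|=\prod_j|1-\mathrm{i}\alpha_j|^{-1}=\prod_j(1+\alpha_j^2)^{-1/2}\leq\frac{1}{\sqrt2}, \]
and $\E|X|\geq\E|1-e^{\mathrm{i}X}|\geq1-1/\sqrt2\geq1/4$.
\end{proof}

\subsection{Sampling the uniform POVM}

Let $\rM$ be the POVM defined by a random state $\rho$, and let $\rho_1,\dots,\rho_n$ be independent copies of $\rho$. Whenever $S=\rho_1+\dots+\rho_n$ is invertible, the family
\begin{equation} \label{eq:random-POVM}
\rM'=(M_i')_{1\leq i\leq n},\qquad M_i'=S^{-1/2}\rho_iS^{-1/2},
\end{equation}
is a POVM. For $\rM=\rU_d$, it is exactly the random POVM of \cite{AL}.

\begin{theorem} \label{theorem:uniform}
Let $\rM=\rU_d$, $0<\e<1$ and $n\geq C\e^{-2}d^2$, where $C=160^2$. With probability at least $1-2\exp(-\e^2n/(Cd))$, the POVM $\rM'$ in \eqref{eq:random-POVM} is well defined and satisfies
\[ (1-\e)\|\Delta\|_{\rU_d}\leq\|\Delta\|_{\rM'}\leq(1+\e)\|\Delta\|_{\rU_d}\qquad\text{for all }\Delta\in\cH(\C^d). \]
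\end{theorem}

The probability of failure is at most $2e^{-d}<e^{-d/4}$. Theorem \ref{theorem:uniform} therefore contains Theorem 4.3 of \cite{AL}, which assumes $n\geq C\e^{-2}|\log\e|\,d^2$ for some absolute constant $C$ and bounds this probability by $e^{-c(\e)d}$. (For $\e$ close to $1$, the factor $|\log\e|$ there must be read as $\max(1,|\log\e|)$, since $\|\cdot\|_{\rM'}$ has a nontrivial kernel when $n<d^2$.) We have not tried to optimize the constants.

\subsection{Sampling any POVM}

By Proposition \ref{proposition:lower}, Theorem \ref{theorem:uniform} follows from the next statement, applied with $\e/4$ in place of $\e$.

\begin{theorem} \label{theorem:any}
Let $\rM$ be the POVM defined by any random state on $\C^d$ with mean $\Id/d$. Let $0<\e<1$ and $n\geq C_0\e^{-2}d^2$, where $C_0=40^2$. With probability at least $1-2\exp(-\e^2n/(C_0d))$, the POVM $\rM'$ in \eqref{eq:random-POVM} is well defined and satisfies
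\[ \big|\,\|\Delta\|_{\rM'}-\|\Delta\|_{\rM}\,\big|\leq\e\|\Delta\|_2\qquad\text{for all }\Delta\in\cH(\C^d). \]
\end{theorem}

The error here is additive. It becomes a relative error when $\|\cdot\|_{\rM}$ dominates a multiple of $\|\cdot\|_2$. This is the case, for instance, for exact $4$-designs, which satisfy $\|\cdot\|_2\leq\sqrt{18}\,\|\cdot\|_{\rM}$ (\cite{LW}, Theorem 5).

Relative approximation of an arbitrary POVM is a different problem, which we do not treat. In \cite{AL}, Theorem 4.4, it is deduced from Talagrand's theorem on zonoids \cite{Talagrand}, with operators whose sum is only required to be at most $\Id$. Reis and Rothvoss \cite{RR} recently improved Talagrand's bound to $O(\e^{-2}m)$ segments for every zonotope in $\R^m$. These results select and reweight the segments, and they do not concern the random POVM \eqref{eq:random-POVM}.

\section{Sampling local POVMs} \label{section:local}

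The multipartite theorem of \cite{AL} loses its logarithm as well. If two POVMs are defined by independent random states $\rho$ and $\sigma$, their tensor product is defined by $\rho\otimes\sigma$. Write $\mathrm{LU}=\rU_{d_1}\otimes\dots\otimes\rU_{d_k}$.

\begin{corollary}
Let $0<\e<1$. For $1\leq j\leq k$, let $\rM'_j$ be obtained from $\rU_{d_j}$ as in \eqref{eq:random-POVM}, with at least $160^2\e^{-2}d_j^2$ outcomes. With probability at least $1-2\sum_je^{-d_j}$,
\[ (1-\e)^k\|\cdot\|_{\mathrm{LU}}\leq\|\cdot\|_{\rM'_1\otimes\dots\otimes\rM'_k}\leq(1+\e)^k\|\cdot\|_{\mathrm{LU}} . \]
\end{corollary}

\begin{proof}
We repeat the tensorization argument of \cite{AL}. If $\mathrm{N}$ is defined by a random state $\sigma$ on $\C^{d'}$, Fubini's theorem gives
\[ \|\Delta\|_{\rM\otimes\mathrm{N}}=d'\E\big\|\tr_{\C^{d'}}\big(\Delta(\Id\otimes\sigma)\big)\big\|_{\rM}. \]
An inequality between the norms of two POVMs thus survives tensoring with $\mathrm{N}$. Apply Theorem \ref{theorem:uniform} to each factor, and replace the factors one at a time.
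\end{proof}

\section{Proof of Theorem \ref{theorem:any}} \label{section:proof}

As in \cite{AL}, we pass through the empirical version of \eqref{eq:norm},
\[ N(\Delta)=\frac dn\sum_{i=1}^n|\tr(\Delta\rho_i)| . \]
The whole proof concerns a single event, namely
\begin{equation} \label{eq:event}
\big|N(\Delta)-\|\Delta\|_{\rM}\big|\leq\eta\|\Delta\|_2\qquad\text{for all }\Delta\in\cH(\C^d).
\end{equation}

\begin{proposition} \label{proposition:sampling}
If $0<\eta\leq1/2$ and $n\geq64\eta^{-2}d^2$, then \eqref{eq:event} holds with probability at least $1-2\exp(-\eta^2n/(64d))$.
\end{proposition}

\begin{proposition} \label{proposition:normalization}
If $0<\eta\leq1/2$ and \eqref{eq:event} holds, then $S$ is invertible and
\[ \big|N(\Delta)-\|\Delta\|_{\rM'}\big|\leq4\eta\|\Delta\|_2\qquad\text{for all }\Delta\in\cH(\C^d). \]
\end{proposition}

Theorem \ref{theorem:any} follows by taking $\eta=\e/5$ and adding the two errors. Proposition \ref{proposition:sampling} is proved in Section \ref{section:sampling}. Proposition \ref{proposition:normalization} is deterministic.

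\begin{proof}[Proof of Proposition \ref{proposition:normalization}]
Set $A=\frac dnS$. When $\Delta$ is positive, the absolute values in $N(\Delta)$ and in \eqref{eq:norm} can be dropped, so that
\[ N(\Delta)-\|\Delta\|_{\rM}=\tr\big(\Delta(A-\Id)\big). \]
Let $D_+$ and $D_-$ be the positive and negative parts of $A-\Id$. Taking $\Delta=D_\pm$ in \eqref{eq:event} gives $\|D_\pm\|_2^2\leq\eta\|D_\pm\|_2$. Hence $\|A-\Id\|_2\leq\sqrt2\,\eta<1$, and $S$ is invertible. Write $A^{1/2}=\Id+H$. Since $|\sqrt a-1|\leq|a-1|$ for $a\geq0$, we also have $\|H\|_2\leq\sqrt2\,\eta$.

Now $A^{1/2}M_i'A^{1/2}=\frac dn\rho_i$, and so $N(\Delta)=\|A^{1/2}\Delta A^{1/2}\|_{\rM'}$. By the triangle inequality, \eqref{eq:trace-norm} and Cauchy--Schwarz,
\begin{align*}
\big|N(\Delta)-\|\Delta\|_{\rM'}\big|
&\leq\|H\Delta+\Delta H+H\Delta H\|_1\\
&\leq(2+\|H\|_\infty)\|H\|_2\|\Delta\|_2
\leq(2\sqrt2\,\eta+2\eta^2)\|\Delta\|_2\leq4\eta\|\Delta\|_2. \qedhere
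\end{align*}
\end{proof}

The comparison of $\Delta$ with its conjugate in trace norm comes from \cite{AL}. There the difference is bounded by an operator norm times $\|\Delta\|_1$, which calls for a separate estimate $\|A-\Id\|_\infty=O(\eta/\sqrt d)$. Using Cauchy--Schwarz instead, we need only $\|A-\Id\|_2=O(\eta)$, and this is already contained in \eqref{eq:event}.

\section{Proof of Proposition \ref{proposition:sampling}} \label{section:sampling}

All suprema over $\Delta$ in this section range over the Hilbert--Schmidt unit ball of $\cH(\C^d)$. Put $f_\Delta(\rho)=|\tr(\Delta\rho)|$ and
\[ Z_\pm=\sup_\Delta\ \pm\sum_{i=1}^n\big(f_\Delta(\rho_i)-\E f_\Delta(\rho)\big), \]
so that \eqref{eq:event} is the event $\max(Z_+,Z_-)\leq\eta n/d$. Let $s_1,\dots,s_n$ be independent random signs, independent of the states, and consider the random walk
\[ W_0=0,\qquad W_k=s_1\rho_1+\dots+s_k\rho_k . \]

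\begin{lemma} \label{lemma:comparison}
For every $\lambda>0$, we have $\E e^{\lambda Z_\pm/2}\leq\E e^{\lambda\|W_n\|_2}$.
\end{lemma}

\begin{lemma} \label{lemma:walk}
For every $0<\lambda\leq1$, we have $\E e^{\lambda\|W_n\|_2}\leq\exp(2\lambda\sqrt n+\lambda^2n/d)$.
\end{lemma}

The hypothesis $n\geq64\eta^{-2}d^2$ says that $2\sqrt n\leq\eta n/(4d)$. Markov's inequality and the two lemmas, with $\lambda=\eta/8$, therefore give
\[ \P\Big(Z_\pm>\frac{\eta n}{d}\Big)\leq\exp\Big(\frac nd\Big(-\frac{\lambda\eta}{2}+\frac{\lambda\eta}{4}+\lambda^2\Big)\Big)=\exp\Big(-\frac{\eta^2n}{64d}\Big), \]
which is Proposition \ref{proposition:sampling}.

Both lemmas rest on standard ideas. Lemma \ref{lemma:comparison} is symmetrization followed by the contraction principle (\cite{LT}, Chapters 4 and 6). Talagrand \cite{Talagrand} used random signs and a comparison of this kind for zonoids, and signed sums like $W_n$ also govern the one-sided bounds for rank-one measurements in \cite{KRT}. We need contraction only for the absolute value, where it is immediate. Lemma \ref{lemma:walk} is an instance of the supermartingale method for norms of sums (see e.g.\ \cite{Pinelis}).

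\begin{proof}[Proof of Lemma \ref{lemma:comparison}]
Let $\rho_1',\dots,\rho_n'$ be further independent copies of $\rho$. In the definition of $Z_\pm$, write $\E f_\Delta(\rho)=\E f_\Delta(\rho_i')$ and move this expectation outside by Jensen's inequality. Exchanging $\rho_i$ and $\rho_i'$ for any set of indices preserves the joint law, so we may insert the signs $s_i$. This gives
\[ \E e^{\lambda Z_\pm/2}\leq\E\exp\Big(\frac\lambda2\sup_\Delta\sum_is_i\big(f_\Delta(\rho_i)-f_\Delta(\rho_i')\big)\Big)\leq\E e^{\lambda(Y+Y')/2}\leq\E e^{\lambda Y}, \]
where $Y=\sup_\Delta\sum_is_if_\Delta(\rho_i)$ and $Y'=\sup_\Delta\sum_i(-s_i)f_\Delta(\rho_i')$. The last step uses convexity and the fact that $Y$ and $Y'$ have the same law.

It remains to remove the absolute values from $Y$. For any two bounded real functions $a$ and $b$ on a set,
\[ \sup(a+|b|)=\max\{\sup(a+b),\sup(a-b)\},\qquad\sup(a-|b|)\leq\min\{\sup(a+b),\sup(a-b)\}. \]
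Hence $\E e^{\lambda\sup(a+s|b|)}\leq\E e^{\lambda\sup(a+sb)}$ for a random sign $s$. Apply this for $i=1,\dots,n$ in turn, conditionally on the states and the other signs, with $s=s_i$, with $b(\Delta)=\tr(\Delta\rho_i)$, and with $a$ the current sum of the other terms. We obtain
\[ \E e^{\lambda Y}\leq\E\exp\Big(\lambda\sup_\Delta\sum_is_i\tr(\Delta\rho_i)\Big)=\E e^{\lambda\|W_n\|_2}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:walk}]
Set $u_k=(n+\|W_k\|_2^2)^{1/2}$. Fix $0\leq k<n$ and put $x=\tr(W_k\rho_{k+1})/u_k$. Since $\|\rho_{k+1}\|_2\leq1$, we have $|x|\leq1$ and $u_{k+1}^2\leq u_k^2+2s_{k+1}xu_k+1$. Thus
\[ u_{k+1}\leq\frac{u_k^2+u_{k+1}^2}{2u_k}\leq u_k+s_{k+1}x+\frac1{2\sqrt n}. \]
Let $\E_k$ denote the expectation given the first $k$ states and signs. By Cauchy--Schwarz and $\E\rho=\Id/d$,
\[ \E_kx^2\leq\frac{\E_k\tr(W_k^2\rho_{k+1})}{u_k^2}=\frac{\|W_k\|_2^2}{d\,u_k^2}\leq\frac1d . \]
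As $\cosh t\leq1+t^2$ for $|t|\leq1$, it follows that $\E_ke^{\lambda s_{k+1}x}=\E_k\cosh(\lambda x)\leq e^{\lambda^2/d}$. Therefore
\[ \E e^{\lambda u_{k+1}}\leq\exp\Big(\frac{\lambda}{2\sqrt n}+\frac{\lambda^2}{d}\Big)\E e^{\lambda u_k}. \]
Starting from $u_0=\sqrt n$, we get $\E e^{\lambda u_n}\leq\exp(\frac32\lambda\sqrt n+\lambda^2n/d)$. Since $\|W_n\|_2\leq u_n$, the lemma is proved.
\end{proof}

\end{document}
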